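# How Many Converters Can the Path Packing Bound Miss? Sharp Asymptotics for Optical Networks of Small Degree

Claude

*Autonomous unpublished manuscript*

**Abstract**

Koster and Zymolka bound the number of wavelength converters in an optical network from below by the linear relaxation of a path packing formulation. They show that this bound can be zero although converters are needed. We determine how many can be needed. Consider networks of maximum degree at most $\Delta\ge3$ in which every fiber carries the same $W$ wavelengths, and let $\rho=\ln(\Delta-1)/\ln W$ tend to zero. If the bound is zero and no link has more than a fixed number $\kappa$ of fibers, the worst case is $(e^{-1/\kappa}+o(1))\rho$ converters per lightpath hop. For arbitrary values of the bound and arbitrary numbers of fibers, the worst-case error is $(1+o(1))\rho$ per hop. The worst-case error per lightpath has a sharp threshold at route length $1/\rho$.

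*Keywords:* Wavelength Assignment, Integrality Gap, Randomized Rounding, Induced Matchings

## 1 Introduction

Once the lightpaths of an optical network have been routed, each of them needs a wavelength on every link of its route. A fiber offers each wavelength once, and a lightpath that changes its wavelength at a node needs a converter there. Minimizing the number of converters is hard, so heuristic solutions are usually judged against lower bounds.

Koster and Zymolka [10] compare two such bounds. The relaxation of their assignment formulation is always zero when all fibers carry the same wavelengths. On a star with three links, it can miss one converter for every six hops, however large the spectrum is. The relaxation of their path packing formulation is exact on that example and proves optimality for several realistic instances. However, a construction from Kneser graphs shows that it too can be zero while the optimum is positive. It is also zero for 13 of the 23 instances in Table 2 of [10], where the heuristics use up to 57 converters. This raises a quantitative question: *how many converters can be necessary when the path packing bound asks for none?*

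The closest earlier work rounds fractional path colorings at the price of additional wavelengths. Kumar [11] treats rings, Caragiannis et al. [5] treat trees of bounded degree, and Caragiannis and Kaklamanis [6] treat general graphs. These methods color part of the paths by randomized rounding and spend new colors on the rest. In the converter problem the spectrum is fixed and the links may be full, so the rest has to fit into the channels that remain. We know of no earlier estimate of the resulting error per hop.

In this paper, we answer the question asymptotically. Let all fibers carry the same $W$ wavelengths, let all nodes have degree at most $\Delta\ge3$, and suppose that
$$\rho=\frac{\ln(\Delta-1)}{\ln W}\longrightarrow 0 .$$
This covers every fixed $\Delta$ as $W\to\infty$. For single-fiber instances with path packing bound zero, the worst case is
$$(1+o(1))\,\frac{\ln(\Delta-1)}{e\,\ln W}\quad\text{converters per hop.}$$
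With at most $\kappa$ fibers per link, for fixed $\kappa$, the factor $1/e$ becomes $e^{-1/\kappa}$. With no restriction on the fiber numbers or on the value of the bound, the worst-case error per hop is $(1+o(1))\rho$. So the error per hop vanishes on large spectra, regardless of the size of the network, but it does so only logarithmically.

We also find the route length at which the bound starts to fail. Fix $0<\varepsilon<1$. If all routes have at most $(1-\varepsilon)/\rho$ links, the error per lightpath tends to zero. With $(1+\varepsilon)/\rho$ links, it can stay above a positive constant.

Section 2 fixes the notation. Section 3 proves the upper bounds, and Section 4 constructs matching instances. The two are combined in Section 5 (Theorems 4 and 5).

## 2 Problem Description

We follow the notation of [10]. The network is an undirected graph with link set $L$ and maximum degree at most $\Delta\ge3$. The spectrum $\Lambda$ has $W\ge2$ wavelengths. Link $\ell$ has $\kappa_\ell\ge1$ fibers, so every wavelength is available $\kappa_\ell$ times on it.

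The lightpaths form a nonempty multi-set $\mathcal P$ of simple paths. The set of distinct routes is $\mathcal P_1$, and route $p$ occurs $d_p$ times. For a path $s$, we write $L(s)$ for its set of links and $|s|=|L(s)|$. The number $n_\ell$ of lightpaths on link $\ell$ is assumed to be at most $\kappa_\ell W$. A *hop* is a lightpath together with one of its links. The number of hops is
$$T=\sum_{p\in\mathcal P_1}d_p|p|=\sum_{\ell\in L}n_\ell .$$

An assignment gives each hop a wavelength, using each wavelength at most $\kappa_\ell$ times on link $\ell$. It needs one converter for every two consecutive hops of a lightpath that have different wavelengths.

Let $\mathcal S_p$ be the set of subpaths of $p$, and let $\mathcal S=\bigcup_p\mathcal S_p$. A *path packing* $\phi$ is a multi-set of members of $\mathcal S$, with multiplicities $t^s_\phi$, that uses each link $\ell$ at most $\kappa_\ell$ times. By [10], the minimum number $z_P$ of converters is the optimum of the following program in nonnegative integers:
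$$\min\ \sum_{p\in\mathcal P_1}\sum_{s\in\mathcal S_p}y_p^s-|\mathcal P| \tag{1}$$
$$\sum_{s\in\mathcal S_p:\,\ell\in L(s)}y^s_p=d_p\qquad\forall p\in\mathcal P_1,\ \ell\in L(p) \tag{2}$$
$$\sum_\phi t^s_\phi x_\phi=\sum_{p:\,s\in\mathcal S_p}y^s_p\qquad\forall s\in\mathcal S \tag{3}$$
$$\sum_\phi x_\phi\le W. \tag{4}$$
The *path packing bound* $z_P^*$ is the value of the linear relaxation.

A fractional solution describes two random objects. After adding weight to the empty packing, (4) is tight, and $x/W$ is the distribution of a random packing. Next, orient a route $p$ and regard each subpath as an arc from its first node to its last. By (2), the values $y_p^s/d_p$ form a unit flow between the ends of $p$. Decomposing this flow gives a random partition of $p$ into subpaths, in which $s$ occurs with probability $y^s_p/d_p$.

The objective is zero exactly if all these partitions are trivial. Hence $z_P^*=0$ if and only if there is a random packing $\phi$ of entire routes with
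$$\mathbb E\,t^p_\phi=d_p/W\qquad\forall p\in\mathcal P_1. \tag{5}$$
It suffices to achieve "$\ge$" in (5), since members of a packing can be deleted at random.

Unlike [10], we allow lightpaths with a single link. Deleting them preserves $z_P$ and property (5), so this convention does not affect our results.

## 3 Rounding Algorithm

We draw one packing for each wavelength, as in the randomized rounding of path colorings [5, 6, 11]. Some routes are then offered too often and others too rarely. The additional step is to recycle the surplus. Few short paths pass through any one link, so surplus and deficit nearly cancel once both are cut into short pieces.

Fix an integer $k\ge1$ and call a path *short* if it has at most $k$ links. For each $s\in\mathcal S$, fix a partition $\mathcal C(s)$ of $s$ into $\lceil|s|/k\rceil$ short paths. To *chop* $s$ means to replace it by $\mathcal C(s)$. Chopping members of a packing yields a packing. Put
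$$\eta_k=2k^2\sqrt{(\Delta-1)^k/W}.$$

### 3.1 Completing an Assignment

Consider a random experiment that partitions every lightpath into *pieces* and selects a packing $\phi_\lambda$ for every $\lambda\in\Lambda$. Let $A_s$ be the number of pieces with route $s$, and let $B_s=\sum_\lambda t^s_{\phi_\lambda}$.

**Lemma 1** *Suppose that $A_s\le B_s$ always holds when $s$ is not short. Suppose also that there are numbers $m_s\ge0$, for the short $s\in\mathcal S$, such that $\sum_{s:\,\ell\in L(s)}m_s\le n_\ell$ for every link $\ell$, and*
$$\mathbb E(A_s-B_s)^2\le2\kappa_\ell m_s\qquad\text{for all short }s\text{ and all }\ell\in L(s).$$
*Then $z_P\le\mathbb E\sum_sA_s-|\mathcal P|+\eta_kT$.*

**Proof:** For each $s$, assign wavelengths to $\min\{A_s,B_s\}$ pieces with route $s$, using $\lambda$ at most $t^s_{\phi_\lambda}$ times. This respects all capacities. The remaining pieces are short, and we treat them one at a time.

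Call a link *heavy* if $n_\ell\ge\kappa_\ell W/k$, and *light* otherwise. On a light link, at most $n_\ell/\kappa_\ell<W/k$ wavelengths are ever exhausted. A short piece with only light links can therefore be given a single wavelength. Any other remaining piece is assigned hop by hop, which is possible because $n_\ell\le\kappa_\ell W$. This costs fewer than $k$ converters inside the piece. Thus, for every outcome,
$$z_P\le\sum_sA_s-|\mathcal P|+k\sum_{\ell\text{ heavy}}\ \sum_{s:\,\ell\in L(s)}(A_s-B_s)^+. \tag{6}$$

The number of short paths through a link is at most $\sum_{j\le k}j(\Delta-1)^{j-1}\le k(\Delta-1)^k$. A heavy link has $\kappa_\ell\le kn_\ell/W$. By the Cauchy–Schwarz inequality, the expectation of the innermost sum in (6) is at most
$$\sum_{s\text{ short}:\,\ell\in L(s)}\sqrt{2\kappa_\ell m_s}\ \le\ \sqrt{2\kappa_\ell n_\ell\,k(\Delta-1)^k}\ \le\ kn_\ell\sqrt{2(\Delta-1)^k/W}.$$
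Taking expectations in (6) completes the proof. □

### 3.2 Arbitrary Values of the Bound

**Theorem 1** *Every instance satisfies $z_P\le z_P^*+(1/k+\eta_k)T$. If all lightpaths have at most $k$ links, then $z_P\le z_P^*+\eta_kT$.*

**Proof:** Take an optimal fractional solution. Draw a partition for each lightpath and a packing for each wavelength as in Section 2, all independently. Then chop all parts of the partitions and all members of the packings. Only short paths remain.

By (3), $A_s$ and $B_s$ have the same mean $m_s$. Every hop lies in exactly one piece, so $\sum_{s:\,\ell\in L(s)}m_s=n_\ell$. The variable $A_s$ is a sum of independent indicators and has variance at most $m_s$. For $\ell\in L(s)$, the variable $B_s$ is a sum of independent terms in $[0,\kappa_\ell]$ and has variance at most $\kappa_\ell m_s$. Since $A_s$ and $B_s$ are independent, Lemma 1 applies.

Before chopping, the expected number of parts is $z_P^*+|\mathcal P|$. Chopping adds at most $T/k$ pieces, and it adds none if all lightpaths are short. □

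### 3.3 Instances with Bound Zero

When $z_P^*=0$, the lightpaths that occur in the sample need not be chopped.

**Theorem 2** *Let $\kappa\ge1$. Suppose that (5) holds for a random packing of entire routes that always satisfies $t^p_\phi\le\kappa d_p$ for all $p$. Then*
$$z_P\le\bigl(e^{-1/\kappa}/k+\eta_k\bigr)T.$$
*In particular, this holds if $z_P^*=0$ and no link has more than $\kappa$ fibers.*

**Proof:** Draw the $W$ packings independently, and let $Q_p=\sum_\lambda t^p_{\phi_\lambda}$. For each route $p$, keep $\min\{d_p,Q_p\}$ lightpaths whole, as well as equally many sampled copies of $p$. Chop all other lightpaths and all other sampled copies.

If $s$ is not short, then $A_s=B_s$. If $s$ is short, then
$$A_s-B_s=\sum_{p:\,s\in\mathcal C(p)}(d_p-Q_p).$$
Put $m_s=\sum_{p:\,s\in\mathcal C(p)}d_p$, so that $\sum_{s:\,\ell\in L(s)}m_s=n_\ell$. For $\ell\in L(s)$, the quantity $\sum_{p:\,s\in\mathcal C(p)}Q_p$ is a sum of $W$ independent terms in $[0,\kappa_\ell]$, and its mean is $m_s$. Hence $\mathbb E(A_s-B_s)^2\le\kappa_\ell m_s$, and Lemma 1 gives
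$$z_P\le\sum_{p\in\mathcal P_1}\frac{|p|}{k}\,\mathbb E(d_p-Q_p)^++\eta_kT .$$

For fixed $p$, the variables $a_\lambda=t^p_{\phi_\lambda}/(\kappa d_p)$, taken before chopping, are independent. They lie in $[0,1]$ and have mean $1/(\kappa W)$. Therefore
$$\frac{\mathbb E(d_p-Q_p)^+}{d_p}\le\mathbb E\Bigl(1-\sum_\lambda a_\lambda\Bigr)^+\le\mathbb E\prod_\lambda(1-a_\lambda)=\Bigl(1-\frac1{\kappa W}\Bigr)^W\le e^{-1/\kappa}.\qquad\square$$

## 4 Worst-Case Instances

We now construct instances on which this rounding is asymptotically optimal. The fractional solution is uniform over packings $\phi_\sigma$, indexed by a set of *states* $\sigma$. There are many more states than wavelengths, and any $W$ of these packings miss about a fraction $e^{-1/\kappa}$ or more of the *main* lightpaths.

An integer solution could try to use other packings. To prevent this, we add *test* lightpaths of bounded length. Unless converters are spent, they force each wavelength to imitate a single state on certain *sensor* links. The main lightpaths are routed so that the sensors at their two ends already decide whether a state can carry them. The sharp constant depends on doing this with routes of only about $\log_{\Delta-1}W$ links.

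### 4.1 Bundles

Fix integers $\kappa,K,m\ge1$, $q\ge2$ and $W\ge3$, and a number $0<\delta<1$. Write $[m]=\{1,\dots,m\}$. Suppose that $a^1,\dots,a^{\kappa W}\in[q]^m$ are words with pairwise Hamming distance at least $w=\lceil\delta m\rceil$. We call their indices *labels*. The following construction adapts the induced matchings of Fischer et al. [9], routing each matching edge one letter at a time.

Let $\Gamma=(\mathbb Z_{2m})^{[m]\times[q]}$, with unit vectors $\mathbf e_{j,a}$ and the standard bilinear form modulo $2m$. For a label $i$, put
$$h_i=\sum_{j=1}^m\mathbf e_{j,a^i_j},\qquad X_i=\{u\in\Gamma:\langle h_i,u\rangle\in\{0,\dots,w-1\}\},\qquad Y_i=X_i+h_i .$$
Then $|X_i|=|\Gamma|w/(2m)$. Since $\langle h_i,h_i\rangle=m$, the set $Y_i$ consists of the $u$ with $\langle h_i,u\rangle\in\{m,\dots,m+w-1\}$.

A *bundle* has *core nodes* $(j,u)$ for $0\le j\le m$ and $u\in\Gamma$. For all $j\in[m]$ and $a\in[q]$, node $(j-1,u)$ is linked to $(j,u+\mathbf e_{j,a})$. We attach a new path of $2K$ links to each node $(0,u)$ and to each node $(m,u)$, called the *entry tail* and the *exit tail* of $u$. Counted from the core, the second, fourth, …, $2K$-th links of a tail are its *sensors*. Core nodes have degree at most $2q$.

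For every label $i$ and every $u\in X_i$, the bundle has one main lightpath. It runs through the entry tail of $u$, crosses the core by the steps $\mathbf e_{j,a^i_j}$, and ends with the exit tail of $u+h_i$. It has $m+4K$ links. We say that label $i$ *uses* a tail if one of its lightpaths does.

**Lemma 2** *Main lightpaths with the same label are node-disjoint. If a main lightpath has label $i$ and $i'\ne i$, then at least one of its two tails is not used by $i'$.*

**Proof:** Lightpaths with the same label are distinct translates of each other, which gives the first claim.

For the second, suppose that $u\in X_{i'}$. The value $\langle h_{i'},h_i\rangle$ counts the positions in which $a^i$ and $a^{i'}$ agree, so it lies in $\{0,\dots,m-w\}$. Hence $\langle h_{i'},u+h_i\rangle\in\{0,\dots,m-1\}$, and $u+h_i\notin Y_{i'}$. □

### 4.2 Consistency Tests

The next lemma combines standard tools from the theory of probabilistically checkable proofs: the linearity test [3] with its Fourier analysis [1], the long code [2], and expander replacement [12]. We give the proof because we need this particular form.

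We use the existence of expanders of every order (see, e.g., [7]). There is a constant $d_0$ such that every finite set carries a loopless multigraph of maximum degree at most $d_0$, in which each set $Z$ of at most half the vertices is left by at least $|Z|$ edges. For a system of Boolean constraints, $\operatorname{viol}(b)$ denotes the number of constraints violated by the vector $b$.

**Lemma 3** *There are absolute integer constants $r$ and $C_0$ with the following property. Let $\Omega$ be a finite nonempty set, and let $f_1,\dots,f_J:\Omega\to\{0,1\}$. Then, for some $M\ge1$, there is a system of $8JM$ Boolean constraints on input variables indexed by $[J]\times[M]$ and on further auxiliary variables. Each variable $v$ has a function $f_v:\Omega\to\{0,1\}$, equal to $f_j$ for the inputs $(j,\cdot)$, and the following hold.*

1. *A constraint involves at most $r$ variables, of which at most one is an input. Each input occurs in exactly one constraint, and each auxiliary variable in exactly two.*
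2. *For every $\sigma\in\Omega$, the vector $(f_v(\sigma))_v$ satisfies all constraints.*
3. *For every Boolean vector $b$, there is a $\sigma\in\Omega$ such that $b_v\ne f_v(\sigma)$ for at most $C_0\operatorname{viol}(b)$ inputs $v$.*

**Proof:** Let $F=\mathbb F_2^\Omega$ with pointwise operations, and let $M=|F|^3$. We first use a table $\alpha:F\to\mathbb F_2$ in place of auxiliary variables. For each $v=(j,g,g',g'')\in[J]\times F^3$, introduce an input $b_v$ and one *check*, the conjunction of
$$\alpha(g)+\alpha(g')=\alpha(g+g'), \tag{7}$$
$$\alpha(g)+\alpha(g+\mathbf 1)=1, \tag{8}$$
$$\alpha(g)\alpha(g')=\alpha(g'')+\alpha(g''+gg'), \tag{9}$$
$$b_v=\alpha(g)+\alpha(g+f_j). \tag{10}$$
All checks hold if $\alpha(g)=g(\sigma)$ and $b_v=f_j(\sigma)$. A check reads seven table positions, and in a random check each of them is uniform in $F$.

Suppose that a fraction $\beta$ of the checks fails. We claim that, for some $\sigma$, at most a fraction $20\beta$ of the inputs have $b_v\neq f_v(\sigma)$. We may assume $\beta<1/20$.

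Let $\hat\alpha(S)$, for $S\subseteq\Omega$, be the Fourier coefficients of $(-1)^\alpha$. By (7) and Parseval's identity,
$$1-2\beta\le\mathbb E(-1)^{\alpha(g)+\alpha(g')+\alpha(g+g')}=\sum_S\hat\alpha(S)^3\le\max_S\hat\alpha(S).$$
So for some $S$, the table differs from $\chi_S(g)=\sum_{\sigma\in S}g(\sigma)$ on at most a fraction $\beta$ of $F$.

If $S=\emptyset$, then (8) fails with probability at least $1-2\beta>\beta$, a contradiction. If $|S|\ge2$, the bilinear form $\chi_S(g)\chi_S(g')+\chi_S(gg')$ is nonzero, as the indicators of two elements of $S$ show. It therefore equals one with probability at least $1/4$. Then (9) fails with probability at least $1/4-4\beta>\beta$, again a contradiction. Hence $S=\{\sigma\}$ for some $\sigma$. By (10), at most a fraction $3\beta$ of the inputs differ from $f_v(\sigma)$, which proves the claim.

Now give each of the $7JM$ occurrences of a table position its own auxiliary variable. For each $g\in F$, place an expander on the occurrences of $g$, and give each of its edges an auxiliary variable too. All these variables receive the function $g$. For each occurrence, add the constraint that its variable equals the variables of all incident edges. Together with the checks, this gives $8JM$ constraints. Properties 1 and 2 hold with $r=\max\{8,d_0+1\}$.

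Given $b$, let $\alpha(g)$ be a majority value among the occurrences of $g$. An edge between occurrences of different value has a violated constraint at one of its ends. By expansion, at most $d_0\operatorname{viol}(b)$ occurrences differ from $\alpha$. So $\alpha$ and the inputs fail at most $(d_0+1)\operatorname{viol}(b)$ checks. The claim gives property 3 with $C_0=20(d_0+1)$. □

### 4.3 Instance Generation

Set $K=C_0(r+1)$ and $C=2^{r+5}K$. Both are absolute constants. Assume that $q\ge\kappa2^r+1$.

**States and main lightpaths.** Let $\Omega$ be a set of $\kappa W^2$ states. Call a map $\pi:\Omega\to[\kappa W]$ *balanced* if every label has $W$ preimages. In a bundle equipped with $\pi$, each sensor $\ell$ has the function
$$f_\ell(\sigma)=1\iff\text{label }\pi(\sigma)\text{ uses the tail that contains }\ell .$$
List these functions for all balanced $\pi$ and all sensors of a bundle, each $\kappa$ times, and apply Lemma 3 to the list. Then take $M$ disjoint bundles for every balanced $\pi$. Distribute the inputs so that each sensor $\ell$ owns $\kappa$ inputs with function $f_\ell$. For an input $v$, let $\ell_v$ be the sensor that owns it.

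**Test lightpaths.** For each constraint $c$ and each auxiliary variable $v$, add a link $\ell_c$ or $\ell_v$ with two new end nodes. These links have one fiber. All other links of the construction have $\kappa$ fibers. We call the links $\ell_c$ and $\ell_v$, including the sensors, *special*. They are pairwise node-disjoint.

Of the two constraints that contain an auxiliary variable, declare one *positive* and the other *negative* for it. The constraint that contains an input is negative for it.

As in [8], we represent a constraint by its satisfying patterns. Let $\mu_c(\tau)$ be the fraction of states $\sigma$ for which $(f_v(\sigma))_v$ has the pattern $\tau$ on the variables of $c$. If $\mu_c(\tau)>0$, then $\tau$ satisfies $c$, and we define a route $R_{c,\tau}$. It traverses $\ell_c$ and then, in any order, the links $\ell_v$ of those variables $v$ of $c$ for which

- $c$ is positive and $\tau_v=1$, or
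- $c$ is negative and $\tau_v=0$.

Consecutive special links on the route are joined by a link between their end nodes, which is created unless it already exists. The route carries $\lfloor W\mu_c(\tau)\rfloor$ lightpaths, called the test lightpaths *of $c$*.

**Parameters.** A test lightpath has at most $2r+1\le C$ links, and a main lightpath has at most $m+C$. At most $2\kappa2^r$ test routes traverse any special link, so all degrees are at most $2q$.

Let $n$ be the number of main lightpaths and $I$ the number of inputs. A bundle has $2K\kappa|\Gamma|$ inputs and $\kappa W|\Gamma|w/(2m)$ main lightpaths, so
$$I\le\frac{4Kn}{\delta W}. \tag{11}$$
In particular, there are at most $8IW\le Cn/\delta$ test lightpaths.

**Lemma 4** *The instance satisfies $n_\ell\le\kappa_\ell W$ for all links, and $z_P^*=0$. The packings in (5) can be chosen to visit each node at most $\kappa$ times.*

**Proof:** For a state $\sigma$, define $\phi_\sigma$ as follows. In every bundle, with map $\pi$, take $\kappa$ copies of each main lightpath with label $\pi(\sigma)$. For every constraint $c$, take one copy of $R_{c,\tau}$, where $\tau$ is the pattern of $\sigma$.

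Each link $\ell_c$ is used once. The link of an auxiliary variable $v$ is used once, by the positive constraint if $f_v(\sigma)=1$ and by the negative one otherwise. A sensor $\ell$ is used by $\kappa$ copies of one main route if $f_\ell(\sigma)=1$, and by $\kappa$ test routes otherwise.

Every node outside the cores is an end of a special link, and only routes through that link visit it. Core nodes are visited at most $\kappa$ times by Lemma 2. So every node is visited at most $\kappa$ times, and $\phi_\sigma$ respects all capacities.

For uniform $\sigma$, a main route has expected multiplicity $\kappa/(\kappa W)=1/W$, and $R_{c,\tau}$ has expected multiplicity $\mu_c(\tau)$. Deleting test routes with suitable probabilities gives (5). Summing (5) over the routes through a link gives $n_\ell\le\kappa_\ell W$. □

**Lemma 5** *The instance satisfies*
$$z_P\ge\left[\Bigl(1-\frac1{\kappa W-1}\Bigr)^W-\frac{C}{\delta W}\right]n .$$

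**Proof:** Fix an optimal assignment, and call a lightpath *intact* if it has no converter. Let $z_c$ be the number of test lightpaths of $c$ that are not intact.

*Step 1: each wavelength determines a state.* For $\lambda\in\Lambda$, put $b^\lambda_v=0$ if an intact lightpath of the negative constraint of $v$ uses $\ell_v$ on wavelength $\lambda$. Otherwise put $b^\lambda_v=1$.

Call a constraint *idle* for $\lambda$ if it has no intact lightpath of wavelength $\lambda$. A constraint $c$ has at least $W-2^r$ lightpaths, and they all share the single fiber of $\ell_c$. So $c$ is idle for at most $2^r+z_c$ wavelengths.

Call an auxiliary variable $v$ *vacant* for $\lambda$ if no intact lightpath uses $\ell_v$ on $\lambda$. The two constraints $c,c'$ of $v$ send at least $W-2\cdot2^r$ lightpaths through the single fiber of $\ell_v$. So $v$ is vacant for at most $(2^r+z_c)+(2^r+z_{c'})$ wavelengths.

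Suppose that $c$ is not idle for $\lambda$, and let $\tau$ be the pattern of its unique intact lightpath of that wavelength. Let $v$ be a variable of $c$.

- If $c$ is negative for $v$, then $b^\lambda_v=\tau_v$ by definition.
- If $c$ is positive and $\tau_v=1$, this lightpath occupies $\lambda$ on $\ell_v$, so $b^\lambda_v=1$.
- If $c$ is positive and $\tau_v=0$, then $b^\lambda_v=0$ unless $v$ is vacant.

Hence every constraint violated by $b^\lambda$ is idle or is the positive constraint of a vacant variable. It follows that
$$\sum_\lambda\operatorname{viol}(b^\lambda)\le(r+1)\sum_c(2^r+z_c).$$

Let $\sigma_\lambda$ be the state that Lemma 3 provides for $b^\lambda$. An *error* is a pair $(v,\lambda)$, with $v$ an input, such that $b^\lambda_v\ne f_v(\sigma_\lambda)$. There are $8I$ constraints and $K=C_0(r+1)$, so the number of errors is at most
$$K\Bigl(2^{r+3}I+\sum_cz_c\Bigr). \tag{12}$$

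*Step 2: these states miss many lightpaths.* Call a main lightpath with label $i$, in a bundle with map $\pi$, *missed* if $\pi(\sigma_\lambda)\ne i$ for all $\lambda$. For a uniformly random balanced $\pi$, the set $\pi^{-1}(i)$ is a uniformly random $W$-subset of $\Omega$. It avoids the at most $W$ states $\sigma_\lambda$ with probability at least
$$\prod_{j=0}^{W-1}\Bigl(1-\frac{W}{\kappa W^2-j}\Bigr)\ge\Bigl(1-\frac1{\kappa W-1}\Bigr)^W=:\nu .$$
Every pair $(\pi,i)$ accounts for the same number of main lightpaths. So at least $\nu n$ of them are missed.

*Step 3: a missed lightpath causes a converter or $K$ errors.* Consider an intact missed lightpath, of wavelength $\lambda$. By Lemma 2, all $K$ sensors $\ell$ on one of its tails have $f_\ell(\sigma_\lambda)=0$.

Suppose that $j$ main lightpaths use $\lambda$ on such a sensor. Then at most $\kappa-j$ test lightpaths do so. The $\kappa$ inputs of the sensor belong to different constraints, so at least $j$ of them have $b^\lambda_v=1$, and each of these gives an error. We can therefore charge $K$ errors to each intact missed lightpath without charging any error twice.

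By (12), at most $2^{r+3}I+\sum_cz_c$ missed lightpaths are intact. Counting the main and test lightpaths that are not intact, we obtain
$$z_P\ge\Bigl(\nu n-2^{r+3}I-\sum_cz_c\Bigr)+\sum_cz_c=\nu n-2^{r+3}I .$$
Now apply (11). □

### 4.4 Degree Reduction

The network so far has degrees up to $2q$. To reach a prescribed $\Delta$ without losing a constant factor, we replace its nodes by graphs of nearly optimal diameter. Bollobás and Fernandez de la Vega [4] proved that, for fixed $\Delta\ge3$ and even $N\to\infty$, almost every $\Delta$-regular graph on $N$ vertices has diameter $(1+o(1))\log_{\Delta-1}N$.

**Lemma 6** *Fix $\Delta\ge3$ and $\delta>0$. For all large $q$, there is a graph of maximum degree at most $\Delta$ with $2q$ vertices of degree two, called ports, whose pairwise distances are at most $(1+\delta)\log_{\Delta-1}q-1$.*

**Proof:** Fix an integer $j\ge2/\delta$. Take a $\Delta$-regular graph on $4q\Delta^j$ vertices with diameter $D=(1+o(1))\log_{\Delta-1}q$. A ball of radius $j$ in its line graph contains at most $2\Delta^j$ edges. So we can greedily select $2q$ edges at pairwise distance more than $j$ in the line graph. Subdivide each of them by a port.

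A path with at most $D$ edges contains at most $D/j+1$ selected edges. Two ports are therefore at distance at most $(1+1/j)D+3$, which suffices for large $q$. □

**Theorem 3** *There is an absolute constant $c_0>0$ with the following property. For every integer $\kappa\ge1$ and every $0<\varepsilon<1$, there is a $\rho_0>0$ such that, whenever $\Delta\ge3$ and $\rho=\ln(\Delta-1)/\ln W\le\rho_0$, some instance with $W$ wavelengths satisfies:*

- *all degrees are at most $\Delta$, and all links have at most $\kappa$ fibers;*
- *all lightpaths have at most $(1+\varepsilon)/\rho$ links;*
- *$z_P^*=0$, whereas $z_P\ge(e^{-1/\kappa}-\varepsilon)\rho T$ and $z_P\ge c_0\varepsilon|\mathcal P|$.*

**Proof:** Put $\delta=\varepsilon/8$, and fix an integer $q_1\ge\max\{2^{1/\delta},\kappa2^r+1\}$. If $\Delta\ge2q_1$, let $q=\lfloor\Delta/2\rfloor$. For the finitely many smaller values of $\Delta$, let $q\ge q_1$ be a constant that is large enough for Lemma 6. Put
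$$\theta=(1+\delta)\log_{\Delta-1}q .$$
In both cases $\theta=O(1)$, where implied constants depend only on $\varepsilon$ and $\kappa$.

At most $2^mq^{\delta m}\le q^{2\delta m}$ words of $[q]^m$ are at distance less than $\delta m$ from a given word. The greedy Gilbert–Varshamov argument therefore yields the $\kappa W$ words required in Section 4.1, with
$$m=\left\lceil\frac{\log_q(\kappa W)}{1-2\delta}\right\rceil .$$
Build the instance of Section 4.3.

If $\Delta\ge2q_1$, the degrees are already at most $\Delta$. Moreover $\theta\ge1$, because $\Delta-1\le2q\le q^{1+\delta}$.

Otherwise, replace every node by a copy of the graph of Lemma 6, with $\kappa$ fibers on each new link. Attach the old links to distinct ports, and extend the routes by shortest paths between ports. The packings of Lemma 4 visit each old node at most $\kappa$ times, so they remain packings and (5) still holds. An assignment for the new instance restricts to one for the old instance with no more converters. So the bound of Lemma 5 remains valid.

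In both cases, route lengths have grown by a factor of at most $\theta$. Test lightpaths have $O(1)$ links, and the length of a main lightpath is at most
$$\theta(m+C)\le\frac{1+\delta}{1-2\delta}\cdot\frac1\rho+O(1)\le\frac{1+\varepsilon/2}{\rho}+O(1).$$

Let $\rho\to0$, and note that this forces $W\ge2^{1/\rho}\to\infty$. There are at most $Cn/\delta$ test lightpaths, so
$$\rho T\le(1+\varepsilon/2+o(1))\,n\qquad\text{and}\qquad|\mathcal P|\le9Cn/\varepsilon .$$
Lemma 5 gives $z_P\ge(e^{-1/\kappa}-o(1))n$, which is eventually at least $n/3$. All claims follow for small $\rho$, with $c_0=1/(27C)$. □

## 5 Comparison

### 5.1 Error per Hop

Let $\gamma(\Delta,W)$ be the supremum of $(z_P-z_P^*)/T$ over all instances of Section 2 with $W$ wavelengths and maximum degree at most $\Delta$. Let $\gamma_\kappa(\Delta,W)$ be the supremum over those that also have $z_P^*=0$ and at most $\kappa$ fibers per link.

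**Theorem 4** *Let $\kappa\ge1$ be a fixed integer. As $\rho=\ln(\Delta-1)/\ln W\to0$, uniformly in $\Delta\ge3$,*
$$\gamma_\kappa(\Delta,W)=\bigl(e^{-1/\kappa}+o(1)\bigr)\rho\qquad\text{and}\qquad\gamma(\Delta,W)=(1+o(1))\rho .$$

**Proof:** Fix $0<\varepsilon<1$ and put $k=\lfloor(1-\varepsilon)/\rho\rfloor$. Then $(\Delta-1)^k\le W^{1-\varepsilon}$ and $k\le1/\rho\le\log_2W$. Hence
$$\eta_k/\rho\le2(\log_2W)^3\,W^{-\varepsilon/2}, \tag{13}$$
which tends to zero. Also $1/k=(1+o(1))\rho/(1-\varepsilon)$. Since $\varepsilon$ is arbitrary, Theorems 1 and 2 give both upper bounds.

Theorem 3 gives the lower bound on $\gamma_\kappa$. The lower bound on $\gamma$ follows because $\gamma\ge\gamma_\kappa$ for every $\kappa$, and $e^{-1/\kappa}\to1$ as $\kappa\to\infty$. □

### 5.2 Error per Lightpath

**Theorem 5** *Let $0<\varepsilon<1$, and consider instances of Section 2 with $W$ wavelengths and maximum degree at most $\Delta$.*

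1. *If all lightpaths have at most $(1-\varepsilon)\log_{\Delta-1}W$ links, then*
$$z_P\le z_P^*+2(\log_2W)^3\,W^{-\varepsilon/2}\,|\mathcal P| .$$
2. *If $\rho$ is sufficiently small in terms of $\varepsilon$, there is a single-fiber instance whose lightpaths have at most $(1+\varepsilon)\log_{\Delta-1}W$ links, with $z_P^*=0$ and $z_P\ge c_0\varepsilon|\mathcal P|$.*

**Proof:** For the first part, apply the second statement of Theorem 1 with $k=\lfloor(1-\varepsilon)/\rho\rfloor$, and use $T\le|\mathcal P|/\rho$ together with (13). The second part is Theorem 3 with $\kappa=1$. □

### 5.3 Discussion

Theorem 4 concerns the relaxation of (1)–(4) as stated. In their implementation, Koster and Zymolka also limit $t^s_\phi$ to the number of lightpaths that contain $s$. This can only raise the bound, so our upper estimates remain valid. It changes nothing on single-fiber networks. Our fractional solutions for $\kappa\ge2$ exceed this limit, and we do not claim that the constants above $1/e$ are attained under it.

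Their *restricted pricing* strategy starts with the stronger limit $t^s_\phi\le d_s$, where $d_s=0$ for $s\notin\mathcal P_1$. It was introduced to save computing time, but it also gives a better guarantee. If the value zero is reached with restricted packings, then Theorem 2 applies with $\kappa=1$, however many fibers the links have. By Theorem 3, the worst case among such instances is $(1/e+o(1))\rho$ per hop as $\rho\to0$.

In the experiments of [10], restricted packings sufficed whenever the bound was zero. Since $e^{-1/2}>1/e$, Theorem 4 shows that this is not a general property of (1)–(4), even with at most two fibers per link.

## 6 Concluding Remarks

For uniform spectra and $\ln(\Delta-1)=o(\ln W)$, we have determined the worst-case error per hop of the path packing bound, including the leading constant. Sampling the fractional solution and recycling the surplus in short pieces attains this error, so no other rounding method has an asymptotically better guarantee per hop.

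The instances of Section 4 are very large compared with $W$, and the estimates of Section 3 are too weak at $W=40$ to settle the open instances of [10]. It would be useful to know how the error depends on the number of links as well. A second question concerns single-fiber instances on which the bound may be positive. Theorem 4 places their leading constant between $1/e$ and $1$, and we do not know its value.

## References

[1] M. Bellare, D. Coppersmith, J. Håstad, M. Kiwi, and M. Sudan. Linearity testing in characteristic two. *IEEE Transactions on Information Theory*, 42:1781–1795, 1996.

[2] M. Bellare, O. Goldreich, and M. Sudan. Free bits, PCPs, and nonapproximability – towards tight results. *SIAM Journal on Computing*, 27:804–915, 1998.

[3] M. Blum, M. Luby, and R. Rubinfeld. Self-testing/correcting with applications to numerical problems. *Journal of Computer and System Sciences*, 47:549–595, 1993.

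[4] B. Bollobás and W. Fernandez de la Vega. The diameter of random regular graphs. *Combinatorica*, 2:125–134, 1982.

[5] I. Caragiannis, A. Ferreira, C. Kaklamanis, S. Pérennes, and H. Rivano. Fractional path coloring with applications to WDM networks. In *Proceedings of ICALP 2001*, pages 732–743, 2001.

[6] I. Caragiannis and C. Kaklamanis. Approximate path coloring with applications to wavelength assignment in WDM optical networks. In *Proceedings of STACS 2004*, pages 258–269, 2004.

[7] I. Dinur. The PCP theorem by gap amplification. *Journal of the ACM*, 54(3), Article 12, 2007.

[8] U. Feige, S. Goldwasser, L. Lovász, S. Safra, and M. Szegedy. Interactive proofs and the hardness of approximating cliques. *Journal of the ACM*, 43:268–292, 1996.

[9] E. Fischer, E. Lehman, I. Newman, S. Raskhodnikova, R. Rubinfeld, and A. Samorodnitsky. Monotonicity testing over general poset domains. In *Proceedings of STOC 2002*, pages 474–483, 2002.

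[10] A. M. C. A. Koster and A. Zymolka. Linear programming lower bounds for minimum converter wavelength assignment in optical networks. ZIB-Report 04-41, Zuse Institute Berlin, 2004.

[11] V. Kumar. An approximation algorithm for circular arc colouring. *Algorithmica*, 30:406–417, 2001.

[12] C. H. Papadimitriou and M. Yannakakis. Optimization, approximation, and complexity classes. *Journal of Computer and System Sciences*, 43:425–440, 1991.
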